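\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\suc}{{\rm suc}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setM}{\mathcal{M}}

\begin{document}

\title{Adaptive group testing with Markov defectives:\\
when the capacity is one and when it is zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless adaptive group testing when the defectives form a two-state
Markov chain. For independent items, Kealy, Johnson and Piechocki proved, under a
variance condition, that the capacity is $1$ if the expected number of defectives
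$\mu$ is small compared with the entropy $H$. They proposed Markov dependence as
the next case, and we show how far their result extends to it. Take a stationary
chain on $N$ items which enters the defective state with probability $\alpha$ and
leaves it with probability $\beta$. Suppose that $\alpha/\beta\to0$,
$N\alpha\to\infty$, $\mu/H\to\lambda$ and $N\alpha^2\mu/H\to\gamma$. The capacity
is $1$ if $\lambda=0$ or $\gamma=0$, and it is $0$ if $\lambda=\infty$ and
$\gamma>0$. Otherwise it lies strictly between $0$ and $1$, and we determine it
within a factor of $1.12$. For these chains and a fixed error probability, we find
the optimal number of tests asymptotically whenever it is of larger order than
$H$. We also characterize positive capacity for chains with non-identical
transitions, provided they have $o(H)$ runs on average and concentrated
information content.
\end{abstract}

\section{Introduction and notation}

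\subsection{The Markov group testing problem}

In group testing \cite{dorfman,survey}, an unknown subset of the items
$1,\dots,N$ is defective. A test examines a pool of items, and is positive exactly
when the pool contains a defective. We consider adaptive algorithms, which may
choose each pool using the earlier outcomes. An algorithm succeeds if it outputs
the defective set exactly, and we write $\pr(\suc)$ for the probability of this.

Let $U_i$ indicate that item $i$ is defective. We identify $U=(U_1,\dots,U_N)$
with the set of defectives. Write $P(u)=\pr(U=u)$, and let $\iota(u)=-\log P(u)$
be the information content of $u$. Put $H=\ep\,\iota(U)$ and $\mu=\ep|U|$. Here
$\log$ has base $2$, and $h$ will denote the binary entropy function. Limits are
taken as $N\to\infty$, and `w.h.p.' means with probability tending to $1$.

Kealy, Johnson and Piechocki \cite{kealy} treated independent, non-identical
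$U_i$, motivated by the search for occupied frequency bands. They closed by
suggesting a Markov neighbourhood structure, which is natural there because one
transmitter occupies many adjacent bands. In this paper $U$ is a Markov chain,
with all initial and transition probabilities in $(0,1)$. A \emph{run} is a
maximal interval of defectives, and a \emph{gap} is a maximal interval of
non-defectives. There are $R$ runs, of lengths $\ell_1,\dots,\ell_R$. Our explicit
results concern the following chains.

\begin{condition}[Sparse Chain Condition]\label{cond}
The chain is stationary, with $\pr(U_{i+1}=1\mid U_i=0)=\alpha$ and
$\pr(U_{i+1}=0\mid U_i=1)=\beta$. These depend on $N$ in such a way that
$\alpha/\beta\to0$ and $N\alpha\to\infty$.
\end{condition}

The two limits say that $\mu/N\to0$ and that the number of runs grows. Under
Condition \ref{cond} we write
\[ r=N\alpha,\qquad D=\log(1/\alpha). \]

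\subsection{Group testing capacity}

Following \cite{bja,kealy}, we measure performance in bits learned per test.

\begin{definition}
The capacity $C$ of a sequence of problems is the supremum of $\liminf H/T$ over
all sequences of algorithms which use at most $T=T(N)$ tests and have
$\pr(\suc)\to1$. For $0<\epsilon<1$, let $T_\epsilon$ be the least number of tests
with which $\pr(\suc)\ge1-\epsilon$ can be achieved.
\end{definition}

Randomization does not help, since we can fix the best random seed. In converse
arguments we therefore take a deterministic algorithm making exactly $T$ tests. We
write $\setS$ for the collection of sets $u$ on which it succeeds. Distinct
members of $\setS$ produce distinct sequences of outcomes.

\subsection{Main results}

Our starting point is the capacity theorem of \cite{kealy}. It gives $C=1$ for
independent items when $\mu\to\infty$, $\mu/H\to0$ and a variance condition holds.
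For a sparse chain $\mu/H$ need not be small, because a long run contains many
defectives and little information. One might still hope for $C=1$, since a run is
determined by its two ends. Theorems \ref{thm:eps} and \ref{thm:log} below say
when this hope is justified.

\begin{corollary}\label{cor:main}
Assume Condition \ref{cond}, and suppose that the limits
\[ \lambda=\lim\frac{\mu}{H},\qquad \gamma=\lim\frac{N\alpha^2\mu}{H} \]
exist in $[0,\infty]$.
\begin{enumerate}
\item If $\lambda=0$ or $\gamma=0$, then $C=1$.
\item If $0<\lambda<\infty$ and $\gamma>0$, then $0<C<1$, and
\[ 1+\lambda e^{-1/\lambda}\le \frac1C\le 1+\lambda e^{-1/(2\lambda)}. \]
\item If $\lambda=\infty$ and $\gamma>0$, then $C=0$.
\end{enumerate}
\end{corollary}

In particular, once the number of runs has order at least $\sqrt N$, the
hypothesis $\mu/H\to0$ of \cite{kealy} is necessary as well as sufficient for
capacity $1$. In the middle case we do not find $C$ exactly, but Proposition
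\ref{prop:ratio} shows that the lower bound on $1/C$ is correct within a factor of
$1.12$.

Theorem \ref{thm:eps} gives an explicit number $K_\epsilon$ such that, under
Condition \ref{cond} and for fixed $\epsilon$,
\[ (1-o(1))\max(H,K_\epsilon)\le T_\epsilon\le(1+o(1))(H+K_\epsilon). \]
Theorem \ref{thm:grid} is a counterpart for non-identical transition
probabilities and vanishing error, assuming that $H\to\infty$, $\ep R=o(H)$ and
$\iota(U)/H\to1$ in probability.

\section{Algorithms and existing results}

\subsection{Upper bounds on success probability}

The following counting converse is standard; see Johnson \cite{johnson} for
sharper versions.

\begin{lemma}\label{lem:count}
Suppose that $H\to\infty$ and $\iota(U)/H\to1$ in probability. If
$T\le(1-\eta)H$ for a fixed $\eta>0$, then $\pr(\suc)\to0$.
\end{lemma}
\begin{IEEEproof}
Since $|\setS|\le2^T$, we have
$\pr(\suc)\le\pr(\iota(U)<(1-\eta/2)H)+2^{T-(1-\eta/2)H}$.
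\end{IEEEproof}

The entropy can be a poor guide for dependent items. Nikpey, Sarkar and Saeedi
Bidokhti \cite{nikpey} give examples. The simplest has exactly one non-defective,
and needs $\Omega(N)$ tests although $H=\log N$. For sparse Markov chains we know
of no earlier adaptive converse beyond the entropy bound.

\subsection{Binary search algorithms}

The algorithms of \cite{li,kealy,doger} for independent items are based on binary
splitting, as is Hwang's \cite{hwang}. Doger and Ulukus \cite{doger} obtain
$\ep T\le H+3\mu+1$ when all defect probabilities are below $1/2$. For arbitrary
priors with $|U|$ concentrated, \cite{nikpey} obtains $O(H+\mu)$ expected tests.
All these bounds charge for every defective. We shall use the following classical
form of binary search.

\begin{theorem}[Gilbert and Moore \cite{gilbert}]\label{thm:gm}
Given positive weights $w_1,\dots,w_n$ with sum at most $1$, there is a strategy
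which uses questions `is $x\le j$?' and identifies each $x\in\{1,\dots,n\}$ in at
most $\log(1/w_x)+2$ questions.
\end{theorem}

\subsection{Summary of our contribution}

Our first algorithm finds the runs from left to right. It is specified by a rule
for choosing \emph{probes}.

\begin{algo}\label{alg:probe}
Set $s=0$, and repeat the following while $s<N$.
\begin{enumerate}
\item Use Theorem \ref{thm:gm}, with pools $\{s+1,\dots,j\}$, to find the first
defective $a>s$. The answer `none' comes last in the order, and ends the
algorithm. The weights are the probabilities of the answers given $U_s=0$
(unconditional if $s=0$).
\item Test an increasing sequence of probes after $a$, one item at a time, until
a probe $j$ is negative. If the probes run out, put $j=N+1$. Let $i$ be the last
positive probe, or $a$ if there is none.
\item Use Theorem \ref{thm:gm} to choose $b\in\{i,\dots,j-1\}$, answering `is
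$b\ge x$?' by testing item $x$ alone. The weight of $b$ is the probability, given
$U_a=1$, that the run containing $a$ ends at $b$. Declare $a,\dots,b$ defective,
and set $s=b+1$.
\end{enumerate}
The output $\hat U$ is the set of items declared defective.
\end{algo}

The analysis rests on four ideas.
\begin{enumerate}
\item A positive test can be explained by a single defective. A short gap which
avoids the explaining items is invisible to the algorithm (Section
\ref{sec:hidden}).
\item Adaptivity gives essentially no help in excluding such gaps, because a
fixed grid of probes does as well (Section \ref{sec:grid}).
\item Under Condition \ref{cond}, the shortest gap has length of order
$1+1/(N\alpha^2)$. This sets the spacing of the probes (Section \ref{sec:eps}).
\item The tests which locate a run can also serve as its probes. However, a
location holds only about $D$ bits, so runs much longer than $D$ force tests which
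carry little information (Section \ref{sec:log}).
\end{enumerate}

\subsection{Wider context: clustered defectives}

Ravi and Shomorony \cite{ravi} study the same chain non-adaptively. They achieve
rate $\ln2$ when $\beta$ is fixed and $\alpha$ has order $(\log N)/N$, a regime
with $\lambda=0$. Colbourn \cite{colbourn} considers defectives promised to be
consecutive, so that no gap can be hidden. Nikolopoulos et al.\ \cite{nikol} treat
known communities, first finding the infected communities and then testing their
members.

Two of our ideas have precedents. Masked defectives are a familiar source of
converses \cite{abj,survey}, and Lemma \ref{lem:mark} is a quantitative form of
that argument for intervals. Algorithm \ref{alg:cell} first isolates a run and
then identifies it by a codeword, as Wang and Guruswami \cite{wang} do for single
defectives. Our codewords must in addition certify every item of the run.

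\section{Analysis and new bounds}

\subsection{Hidden gaps}\label{sec:hidden}

In this subsection and the next, the transition probabilities may depend on
position. For $i<j$ define
\[ c(i,j)=-\ln\pr(U_i=\dots=U_j=1\mid U_i=U_j=1)
=\ln\frac{\pr(U_j=1\mid U_i=1)}{\pr(U_i=\dots=U_j=1\mid U_i=1)}. \]
Clearly $c\ge0$ and $c(i,i+1)=0$. By the Markov property,
\begin{equation}\label{eq:super}
c(i,j)\ge c(i,k)+c(k,j)\qquad(i<k<j).
\end{equation}

\begin{definition}
A \emph{marking} of $u$ is a set $\setM\subseteq u$ containing both ends of every
run. A \emph{space} is a pair $(i,j)$ of consecutive marks in the same run. The
\emph{cost} $c_{\setM}(u)$ is the sum of $c(i,j)$ over all spaces.
\end{definition}

\begin{lemma}\label{lem:mark}
Fix an algorithm. For each $u\in\setS$, choose a marking $\setM=\setM(u)$ which
meets every pool that tests positive when the defective set is $u$. Then
\[ \sum_{u\in\setS}P(u)\,e^{c_{\setM}(u)}\le1. \]
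\end{lemma}
\begin{IEEEproof}
Let $\setM\subseteq u'\subseteq u$. Each pool used on $u$ has the same outcome on
$u'$. By induction the algorithm makes the same tests on $u'$, and outputs $u$.
The families $\{u':\setM(u)\subseteq u'\subseteq u\}$ are therefore disjoint for
distinct $u\in\setS$. A member of such a family is obtained by refilling the
interior of each space arbitrarily. By the Markov property, the family has
probability $P(u)e^{c_{\setM}(u)}$.
\end{IEEEproof}

The \emph{basic marking} consists of the ends of the runs and one chosen
defective from each positive test. It has at most $T+2R$ marks.

For a stationary chain with $\alpha\le\beta$, inserting a gap of length $s$ inside
a run multiplies the probability by
$\beta(1-\alpha)^{s-1}\alpha/(1-\beta)^{s+1}\ge\alpha\beta$. There are $\binom m2$
non-empty intervals strictly between $i$ and $i+m$, so
\begin{equation}\label{eq:space}
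e^{c(i,i+m)}\ge1+\alpha\beta\binom m2 .
\end{equation}

\subsection{Searching a non-identical chain}\label{sec:grid}

\begin{lemma}\label{lem:tests}
In Algorithm \ref{alg:probe}, $U\subseteq\hat U$, and both ends of every run of
$\hat U$ are defective. If $\hat U=U$ and $J$ probes are positive, then the number
of tests is at most $\iota(U)+J+5R+2$.
\end{lemma}
\begin{IEEEproof}
Step 1 is always right. After Step 3, item $b$ either equals $i$ or has tested
positive, and item $b+1$ either equals $j$ or has tested negative. This proves the
first claim. If $\hat U=U$, there are at most $2R+1$ searches, and the weights of
their answers have product $P(U)$. They use at most $\iota(U)+4R+2$ tests. At most
$R$ probes are negative.
\end{IEEEproof}

A \emph{grid} is a set $\Gamma$ of items containing $1$ and $N$. It is
\emph{$\delta$-fine} if $c(i,j)\le\delta$ for all consecutive $i<j$ in $\Gamma$.
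A grid gives each $u$ a marking, made of $u\cap\Gamma$ and the ends of the runs,
whose cost we denote by $c_\Gamma(u)$.

\begin{lemma}\label{lem:griderr}
If the probes in Algorithm \ref{alg:probe} are the points of a $\delta$-fine grid
$\Gamma$, then
\[ \pr(\hat U\ne U,\ c_\Gamma(U)\le\delta)\le e^{2\delta}-1. \]
\end{lemma}
\begin{IEEEproof}
All spaces here refer to markings given by $\Gamma$. The marks of $\hat U$ are
defective. So on the stated event there is a leftmost space $(i,j)$ of $\hat U$
with a non-defective in its interior. Let $w$ be the prefix of $\hat U$ of length
$j$ if $j\in\Gamma$, and of length $j+1$ otherwise. The corresponding prefix of
$U$ differs from $w$, and does so only strictly between $i$ and $j$. For given
$(w,i,j)$, this has probability
\begin{equation}\label{eq:prefix}
\pr(U\text{ begins with }w)\,\bigl(e^{c(i,j)}-1\bigr).
\end{equation}

The earlier spaces of $\hat U$ are also spaces of $U$, and $c(i,j)\le\delta$ by
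\eqref{eq:super}. Hence every $u$ beginning with $w$ has $(i,j)$ as a space, and
its spaces up to and including this one cost at most $2\delta$ in total. Moreover
$u$ and $(i,j)$ determine $w$.

The sum of \eqref{eq:prefix} over all possible $(w,i,j)$ is therefore at most
$\ep\sum(e^{c(i,j)}-1)$, where the inner sum runs over the longest initial
sequence of spaces of $U$ with total cost at most $2\delta$. This inner sum is at
most $e^{2\delta}-1$.
\end{IEEEproof}

Call a sequence $K=K(N)$ \emph{adequate} if there are $\delta\to0$ and
$\delta$-fine grids $\Gamma$ such that w.h.p.\ $|U\cap\Gamma|\le K$ and
$c_\Gamma(U)\le\delta$. This is a property of the prior alone.

\begin{theorem}\label{thm:grid}
Consider Markov chains with position-dependent transitions, such that
$H\to\infty$, $\ep R=o(H)$ and $\iota(U)/H\to1$ in probability.
\begin{enumerate}
\item If $K$ is adequate, then $(1+o(1))H+K$ tests suffice for $\pr(\suc)\to1$.
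\item If $T$ tests suffice for $\pr(\suc)\to1$, then $T\ge(1-o(1))H$, and some
$K=(1+o(1))T$ is adequate.
\end{enumerate}
Hence $C>0$ if and only if some $K=O(H)$ is adequate, and $C=1$ if some $K=o(H)$
is adequate.
\end{theorem}
\begin{IEEEproof}
Part 1 follows from Lemmas \ref{lem:tests} and \ref{lem:griderr}, since
$J\le|U\cap\Gamma|$.

In part 2, the bound on $T$ is Lemma \ref{lem:count}. Let $\epsilon\to0$ be the
error probability, and put $\delta=\max\{\epsilon^{1/3},(\ep R/T)^{1/2}\}\to0$.
For the basic marking, Lemma \ref{lem:mark} gives
$\sum_{u\in\setS}P(u)c_{\setM}(u)\le\epsilon$. By Markov's inequality, $u=U$
w.h.p.\ satisfies
\begin{equation}\label{eq:good}
u\in\setS,\qquad c_{\setM}(u)\le\delta^2,\qquad 4R\le\delta T.
\end{equation}
Put $\xi=2T/\delta$. Among the $\delta$-fine grids, which include the set of all
items, choose $\Gamma$ to minimize
\[ f(\Gamma)=|\Gamma|+\xi\sum_{i<j\text{ consecutive in }\Gamma}c(i,j). \]

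Take any $u$ satisfying \eqref{eq:good}. Let $\Gamma_1$ be $\Gamma$ together with
the ends of the runs of $u$, and let $\Gamma_2=(\Gamma\setminus u)\cup\setM$.
These grids agree except inside the runs. By \eqref{eq:super} and
\eqref{eq:good}, $\Gamma_2$ is $\delta$-fine and
$f(\Gamma_1)\le f(\Gamma)+2R\le f(\Gamma_2)+2R$. Cancelling the terms from outside
the runs, we obtain
\[ |u\cap\Gamma|+\xi c_\Gamma(u)\le|\setM|+\xi c_{\setM}(u)+2R
\le T+4R+\xi\delta^2\le(1+3\delta)T. \]
Thus $|u\cap\Gamma|\le(1+3\delta)T$, and $c_\Gamma(u)\le\delta$ once
$\delta\le1/3$.
\end{IEEEproof}

The grid of all items has cost zero, and $R\le|U|$. So if $\mu/H\to0$, then
$\ep R=o(H)$ and $K=\sqrt{\mu H}$ is adequate. This extends the conclusion $C=1$
of \cite{kealy} to non-identical chains, with concentration of $\iota(U)$ in place
of the variance condition.

\subsection{Typical behaviour of a sparse chain}

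\begin{lemma}\label{lem:typ}
Under Condition \ref{cond}, $\mu\sim r/\beta$ and $H\sim r\log(1/(\alpha\beta))$.
W.h.p.\ $U_1=U_N=0$, and each of $R/r$, $|U|/\mu$ and $\iota(U)/H$ tends to $1$ in
probability.

If also $\mu/H\to\lambda\in(0,\infty)$, then $H\sim rD$ and $\beta D\to1/\lambda$.
In that case, for any positive Lipschitz function $f$,
\begin{equation}\label{eq:lln}
\frac1r\sum_{i=1}^Rf(\ell_i/D)\to\ep f(\lambda Z)\quad\text{in probability},
\end{equation}
where $Z$ is exponential with mean $1$.
\end{lemma}
\begin{IEEEproof}
Let $\pi=\alpha/(\alpha+\beta)\to0$ be the probability that an item is defective.
Then $\mu=N\pi$ and
\[ H=h(\pi)+(N-1)\bigl((1-\pi)h(\alpha)+\pi h(\beta)\bigr). \]
The asymptotics follow from $(1-\pi)\alpha=\pi\beta\sim\alpha$ and
$h(x)=x\log(1/x)+O(x)$.

Continue the chain beyond $N$, and condition on $U_1=0$. The successive gap and
run lengths $X_0,\ell_1,X_1,\ell_2,\dots$ are independent geometric variables,
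with means $1/\alpha$ and $1/\beta$. For fixed $\eta>0$, Chebyshev's inequality
shows that the first $\lfloor(1\pm\eta)r\rfloor$ gaps and runs have total length
$(1\pm\eta+o(1))N$ w.h.p. Hence $R/r\to1$.

Suppose that $Y_i\ge0$ are i.i.d.\ with $\ep Y_1^2=O((\ep Y_1)^2)$. Comparison
with sums of $\lfloor(1\pm\eta)r\rfloor$ terms gives
\begin{equation}\label{eq:sums}
\sum_{i\le R}Y_i=(1+o(1))\,r\,\ep Y_1\quad\text{w.h.p.}
\end{equation}
No run is cut short when $U_N=0$, so taking $Y_i=\ell_i$ gives $|U|/\mu\to1$.

If $U_1=U_N=0$, counting transitions gives
\[ \iota(U)=R\log\frac1{\alpha\beta}+(|U|-R)\log\frac1{1-\beta}+O(r). \]
The middle term is non-negative, with mean at most
$\mu(1-\beta)\log\frac1{1-\beta}=O(\beta\mu)=o(H)$. Hence $\iota(U)/H\to1$.

Finally, if $\mu/H\to\lambda\in(0,\infty)$, then $1/\beta=O(D)$, so
$\log(1/\beta)=o(D)$. This gives $H\sim rD$ and $\beta D\to1/\lambda$. We may
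realize $\ell_1$ as $\lceil -Z/\ln(1-\beta)\rceil$, and then
$\ell_1/D\to\lambda Z$ in mean square. Now \eqref{eq:lln} follows from
\eqref{eq:sums}.
\end{IEEEproof}

\subsection{Bounding the number of tests}\label{sec:eps}

For $k,n>0$ define
\[ \Phi(k,n)=\sum_{i\ge1}(n-ik)^+ . \]
This is homogeneous of degree one, non-increasing in $k$ and non-decreasing in
$n$. At $k=n/m$, for a positive integer $m$, it equals $n(m-1)/2$, and it is
linear in $k$ between these points. On $(n/(m+1),n/m)$, the derivative of $k\Phi$
with respect to $k$ is $m(n-(m+1)k)\le0$. Therefore
\begin{equation}\label{eq:phi}
k\,\Phi(k,n)\text{ is non-increasing in }k,\qquad
\frac{n(n-k)}{2k}\le\Phi(k,n)\le\frac{n^2}{2k}.
\end{equation}
For the lower bound, note that its left side is convex in $k$ and agrees with
$\Phi$ at the points $n/m$. For the upper bound, compare $k\Phi$ with
$\int_0^n(n-x)\,dx$.

Put $\epsilon'=-\ln(1-\epsilon)$, and let $K_\epsilon\in(0,\mu)$ be the unique
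solution of
\begin{equation}\label{eq:K}
\alpha\beta\,\Phi(K_\epsilon,\mu)=\epsilon'.
\end{equation}
Writing $\nu=\alpha\beta\mu\sim N\alpha^2$, we see from \eqref{eq:phi} that
\begin{equation}\label{eq:Kbounds}
\frac{\mu\nu}{\nu+2\epsilon'}\le K_\epsilon\le
\min\Bigl(\mu,\frac{\mu\nu}{2\epsilon'}\Bigr).
\end{equation}

\begin{theorem}\label{thm:eps}
Under Condition \ref{cond}, for each fixed $\epsilon\in(0,1)$,
\[ (1-o(1))\max(H,K_\epsilon)\le T_\epsilon\le(1+o(1))(H+K_\epsilon). \]
In particular, $T_\epsilon\sim H$ if $K_\epsilon/H\to0$, and
$T_\epsilon\sim K_\epsilon$ if $K_\epsilon/H\to\infty$.
\end{theorem}
\begin{IEEEproof}
Fix $\eta\in(0,1)$ and write $K=K_\epsilon$.

\emph{Lower bound.} Suppose that $T\le(1-\eta)^4\max(H,K)$. Lemma \ref{lem:count}
deals with those $N$ for which $K\le H$. So assume that $K>H$, which gives
$r=o(K)$.

Add to the basic marking every $\lceil1/\beta\rceil$th item of each run. The
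number of marks is then $k\le T+2R+\beta|u|$. By Lemma \ref{lem:typ}, outside a
set of probability $o(1)$, every $u\in\setS$ has
\begin{equation}\label{eq:typu}
k\le(1-\eta)^3K,\qquad |u|\ge(1-\eta)\mu.
\end{equation}
Let $m_1,m_2,\dots$ be the distances between the two marks of each space. There
are at most $k$ spaces, and $\sum_j(m_j-1)=|u|-k$. Hence
$\sum_j(m_j-i)\ge|u|-ik$ for every $i\ge1$, and so
\[ \sum_j\binom{m_j}2=\sum_{i\ge1}\sum_j(m_j-i)^+\ge\Phi(k,|u|). \]
By \eqref{eq:typu}, homogeneity and \eqref{eq:phi},
\[ \Phi(k,|u|)\ge(1-\eta)\,\Phi\bigl((1-\eta)^2K,\mu\bigr)
\ge\frac{\Phi(K,\mu)}{1-\eta}. \]

Since $m_j\le\lceil1/\beta\rceil$, we have
$\alpha\beta\binom{m_j}2\le\alpha/\beta$. Using \eqref{eq:space} and
$\ln(1+x)\ge x/(1+x)$, we deduce that
\[ c_{\setM}(u)\ge\frac{\epsilon'}{(1+\alpha/\beta)(1-\eta)}. \]
Lemma \ref{lem:mark} now gives $\pr(\suc)\le(1-\epsilon)^{1/(1-\eta)}+o(1)$, which
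is less than $1-\epsilon$ for large $N$.

\emph{Upper bound.} Put $K'=(1+\eta)K+r\sqrt D$, and note that $r\sqrt D=o(H)$. In
the $i$th round of Algorithm \ref{alg:probe}, use the probes
$a+m_i,a+2m_i,\dots$. If $K'\ge\mu$, take $m_i=1$. The algorithm is then always
right, and by Lemmas \ref{lem:tests} and \ref{lem:typ} it w.h.p.\ uses at most
$(1+o(1))(H+K')$ tests.

Otherwise let $n=\lfloor\mu/K'\rfloor\ge1$. Choose the $m_i\in\{n,n+1\}$ i.i.d.\
and independently of $U$, with $\ep(1/m_1)=K'/\mu$. By the piecewise linearity of
$\Phi$ and by \eqref{eq:phi},
\begin{equation}\label{eq:mix}
\mu\,\ep\frac{m_1-1}2=\Phi(K',\mu)\le\frac{\Phi(K,\mu)}{1+\eta}.
\end{equation}
Also $\beta(n+1)\le2\beta\mu/K'\le2/\sqrt D\to0$.

Condition on $U_1=0$, and use the variables $X_i,\ell_i$ from the proof of Lemma
\ref{lem:typ}. Put $W_i=m_i\lceil\ell_i/m_i\rceil-\ell_i$. If $X_i>W_i$, the first
probe position beyond run $i$ lies in the following gap, and Step 3 finds the true
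end of the run. Thus the algorithm is right if $U_N=0$ and $X_i>W_i$ for all
$i\le R$.

Given $m_1=m$, each residue of $\ell_1$ modulo $m$ has probability at most
$(1-\beta)^{-m}/m$. Therefore $\ep W_1\le(1+o(1))\ep(m_1-1)/2$. Choose integers
$r'\sim r\sim\beta\mu$ with $R\le r'$ w.h.p. By Jensen's inequality and
\eqref{eq:mix},
\[ \pr(X_i>W_i\text{ for all }i\le r')=\ep(1-\alpha)^{\sum_{i\le r'}W_i}
\ge(1-\alpha)^{r'\ep W_1}
\ge\exp\Bigl(-\frac{(1+o(1))\epsilon'}{1+\eta}\Bigr). \]
When the algorithm is right, $J\le\sum_{i\le R}\ell_i/m_i$, and this sum is
w.h.p.\ $(1+o(1))K'$ by \eqref{eq:sums}. By Lemma \ref{lem:tests}, a budget of
$(1+o(1))(H+K')$ tests gives $\pr(\suc)\ge(1-\epsilon)^{1/(1+\eta)}-o(1)$. This
exceeds $1-\epsilon$ for large $N$.

Letting $\eta\to0$ proves both bounds.
\end{IEEEproof}

\subsection{Runs of logarithmic length}\label{sec:log}

When $\mu$ and $H$ are comparable, Theorem \ref{thm:eps} may leave open whether
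$C=1$. We now improve both of its bounds. For $1/2\le q<1$ and $x\ge0$, put
\[ F_q(x)=x+\frac{\bigl(1-x\log\frac1q\bigr)^+}{\log\frac1{1-q}},
\qquad g(x)=\sup_{1/2\le q<1}F_q(x). \]
Each $F_q$ is convex, non-decreasing and $1$-Lipschitz, and hence so is $g$. With
$Z$ exponential of mean $1$, define
\[ \tau_-(\lambda)=\sup_q\ep F_q(\lambda Z),\qquad
\tau_+(\lambda)=\ep\sup_qF_q(\lambda Z)=\ep g(\lambda Z). \]
Let $t(\ell)$ be the least $t$ such that at least $2^D$ binary words of length $t$
have $\ell$ or more ones.

\begin{lemma}\label{lem:code}
For $x\le1/2$ we have $g(x)=1$. For $x\ge1/2$ we have $g(x)=1/h(p)=x/p$, where
$p\in[1/2,1)$ solves $p/h(p)=x$. Moreover, for $D\ge1$ and $\ell\ge1$,
\[ t(\ell)\le Dg(\ell/D)+O(\log(\ell+D)). \]
\end{lemma}
\begin{IEEEproof}
Let $x\ge1/2$ and $s=1/h(p)$, so that $x=sp\le s$. Gibbs' inequality gives
\[ 1=s\,h(p)\le x\log\tfrac1q+(s-x)\log\tfrac1{1-q}, \]
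with equality at $q=p$. So $F_q(x)\le s=F_p(x)$. For $x\le1/2$ we then have
$F_q(x)\le F_q(1/2)\le1=F_{1/2}(x)$.

If $\ell\le D/2$, at least half the words of length $\lceil D\rceil+1$ have $\ell$
or more ones. Otherwise take $x=\ell/D$ and
$t=\lceil Dg(x)\rceil=\lceil\ell/p\rceil$, which is at most $\ell+D+1$. Since
$t\,h(\ell/t)$ increases with $t$,
\[ \binom t\ell\ge\frac{2^{t\,h(\ell/t)}}{t+1}\ge\frac{2^D}{t+1}. \]
Appending $\lceil\log(t+1)\rceil$ free bits gives enough words.
\end{IEEEproof}

Put $B=\lceil D^{5/4}\rceil$ and $G=\lceil1/(\alpha B\sqrt D)\rceil$. Divide the
items into \emph{cells} of $GB\sim1/(\alpha\sqrt D)$ consecutive items, padding
the last cell with non-defectives. Write each cell, row by row, as an array with
$G\le2^D$ rows and $B$ columns.

\begin{algo}\label{alg:cell}
Treat each cell as follows.
\begin{enumerate}
\item Test the whole cell, and stop if it is negative.
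\item By binary search on unions of columns, find the first column $a$ and the
last column $b$ containing a defective. If $a=1$ or $b=B$, go to Step 5. Otherwise
put $\ell=b-a+1$.
\item Give the rows distinct words of length $t(\ell)$, each with at least $\ell$
ones, and make $t(\ell)$ tests. If the $j$th one of a row's word is in position
$s$, the row contributes its item in column $a+\min(j,\ell)-1$ to test $s$. A row
contributes nothing where its word has a zero.
\item If the outcomes spell the word of a row, let $I$ be the items of that row in
columns $a,\dots,b$, and test the rest of the cell. If this test is negative,
declare $I$ to be the cell's defective set and stop.
\item Otherwise classify the cell from left to right. While the unclassified part
tests positive, find its first defective by binary search, and test the following
items singly until one is negative or the cell ends.
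\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:log}
Assume Condition \ref{cond} and $\mu/H\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item Algorithm \ref{alg:cell} is always right, and w.h.p.\ uses at most
$(\tau_+(\lambda)+o(1))H$ tests.
\item For fixed $\eta>0$, any algorithm with $T\le(\tau_-(\lambda)-\eta)H$ tests
has
\[ \pr(\suc)\le\frac1{1+\eta\alpha\beta H/2}+o(1),
\qquad\text{where }\alpha\beta H\sim N\alpha^2/\lambda. \]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part 1.} Suppose that the algorithm stops at Step 4. Then the cell has no
defective outside $I$. Each item of $I$ lies in a positive test containing no
other item of $I$, so it is defective. Steps 1 and 5 are also always right.

A \emph{piece} is a non-empty intersection of a run with a cell. Call a positive
cell \emph{good} if it has just one piece, and this piece avoids the first and
last columns. Call the other positive cells \emph{bad}. In a good cell the piece
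is a whole run lying in one row. The outcomes in Step 3 spell that row's word, and
the algorithm stops at Step 4.

There are $O(r\sqrt D)$ cells, so Steps 1, 2 and 4 use $O(r\sqrt D\log D)=o(H)$
tests in all. By Lemma \ref{lem:code} and \eqref{eq:lln}, Step 3 in the good cells
w.h.p.\ uses at most
\[ \sum_{i\le R}\bigl(Dg(\ell_i/D)+O(\log D)\bigr)=(\tau_+(\lambda)+o(1))H \]
tests. By Markov's inequality, it remains to show that the bad cells use $o(H)$
further tests on average.

The expected number of defectives in first or last columns is
$O(\mu/B)=O(rD^{-1/4})$. A piece which is not the first in its cell gives a $1\to0$
transition followed, within the cell, by a $0\to1$ transition. The expected number
of such pairs of transitions is at most $\beta\mu\cdot GB\alpha=O(rD^{-1/2})$.
Hence on average $O(rD^{-1/2})$ cells have several pieces, and bad cells contain
$O(rD^{-1/4})$ pieces in all.

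A bad cell reaches Step 3 only if it has several pieces, and then spends $O(B)$
tests there. This contributes $O(rD^{3/4})$. Step 5 uses at most $D+3$ tests per
piece, again contributing $O(rD^{3/4})$, plus one test per defective. To count
these defectives, put $k=\lceil D^{9/8}\rceil$. Any item of a piece beyond its
first $k$ is immediately preceded by $k$ defectives. So the expected number of
defectives in bad cells is at most
\[ O(krD^{-1/4})+\mu(1-\beta)^k=o(H). \]

\emph{Part 2.} Fix $q$ with $\ep F_q(\lambda Z)\ge\tau_-(\lambda)-\eta/4$. Call a
run of length $\ell$ \emph{long} if $\ell\log\frac1q>D$, and \emph{short}
otherwise. Let $\setS'$ consist of those $u\in\setS$ with $u_1=u_N=0$. For
$u\in\setS'$, let $v(u)$ be the union of the long runs, and let $R_0$ be the
number of short runs.

Adding a run of length $\ell$ inside a gap multiplies the probability by
$\alpha\beta(1-\beta)^{\ell-1}/(1-\alpha)^{\ell+1}$. This is at most $\alpha$ for
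large $N$, because $\alpha\le\beta\to0$. Thus
\begin{equation}\label{eq:remove}
P(u)\le2^{-DR_0}P(v(u)).
\end{equation}

Among the tests made on $u$ whose pools miss $v(u)$, let $a_1$ be the number of
positive tests and $a_0$ the number of negative tests. Fix a set $v$, and run the
algorithm with artificial outcomes. A pool meeting $v$ is positive, and every
other pool is positive with probability $q$, independently. If $v(u)=v$, the
outcome sequence of $u$ arises with probability $q^{a_1}(1-q)^{a_0}$. These
sequences are distinct, so
\[ \sum_{u\in\setS':\,v(u)=v}q^{a_1}(1-q)^{a_0}\le1. \]
Put $\sigma(u)=DR_0-a_1\log\frac1q-a_0\log\frac1{1-q}$. Multiplying by $P(v)$,
summing over $v$ and using \eqref{eq:remove}, we get
$\sum_{u\in\setS'}P(u)2^{\sigma(u)}\le1$. Hence
\begin{equation}\label{eq:sigma}
\pr(U\in\setS',\ \sigma(U)>r)\le2^{-r}.
\end{equation}

Now use the basic marking, and let $y$ be the number of unmarked defectives.
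Distinct marks which are not ends of runs were chosen from distinct tests. So at
least $|u|-y-2R$ tests are positive, and at least $|v(u)|-y-2R$ tests meet $v(u)$.
With $A=T+y+2R-|u|$, this says that
\[ a_0\le A,\qquad a_0+a_1\le A+|u|-|v(u)|. \]
Since $q\ge1/2$, it follows that
\[ a_1\log\tfrac1q+a_0\log\tfrac1{1-q}
=(a_0+a_1)\log\tfrac1q+a_0\log\tfrac q{1-q}
\le A\log\tfrac1{1-q}+(|u|-|v(u)|)\log\tfrac1q . \]
Here $|u|-|v(u)|$ is the total length of the short runs. If $\sigma(u)\le r$, we
therefore have
\[ \sum_{i\le R}\bigl(D-\ell_i\log\tfrac1q\bigr)^+\le A\log\tfrac1{1-q}+r. \]
Dividing by $\log\frac1{1-q}\ge1$ and rearranging gives
\[ T+y\ge D\sum_{i\le R}F_q(\ell_i/D)-2R-r. \]

By Lemma \ref{lem:typ} and \eqref{eq:sigma}, outside a set of probability $o(1)$,
every $u\in\setS$ thus has $y\ge\eta H/2$. On the other hand, \eqref{eq:space} and
$\binom m2\ge m-1$ give $e^{c_{\setM}(u)}\ge1+\alpha\beta y$. Lemma
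\ref{lem:mark} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
If $\lambda=0$ or $\gamma=0$, then \eqref{eq:Kbounds} gives $K_\epsilon=o(H)$. So
$T_\epsilon\sim H$ for every fixed $\epsilon$, and letting $\epsilon\to0$ slowly
gives $C=1$.

If $0<\lambda<\infty$ and $\gamma>0$, then $N\alpha^2$ is bounded away from zero.
Theorem \ref{thm:log} gives
\begin{equation}\label{eq:window}
\tau_-(\lambda)\le1/C\le\tau_+(\lambda).
\end{equation}
Now $F_{1/2}(x)=1+(x-1)^+$, while $g(x)\le1+(x-1/2)^+$ by Lemma \ref{lem:code} and
the Lipschitz property. The stated bounds follow from
$\ep(\lambda Z-a)^+=\lambda e^{-a/\lambda}$.

If $\lambda=\infty$ and $\gamma>0$, then Theorem \ref{thm:eps} and
\eqref{eq:Kbounds} give
\[ C\le\limsup\frac H{K_\epsilon}
\le\lim\Bigl(\frac H\mu+\frac{2\epsilon'H}{\mu\nu}\Bigr)=\frac{2\epsilon'}\gamma \]
for every $\epsilon$. Hence $C=0$.
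\end{IEEEproof}

\section{Results}

We first evaluate Theorem \ref{thm:eps} for $\alpha=N^{-a}$ and $\beta=N^{-b}$,
where $0<b<a<1$. Here $H\sim(a+b)N^{1-a}\log N$ and $\mu\sim N^{1-a+b}$. For fixed
$\epsilon$, \eqref{eq:Kbounds} gives
\[ T_\epsilon\sim
\begin{cases}
H & \text{if } b\le2a-1,\\[3pt]
\dfrac{N^{2-3a+b}}{2\ln(1/(1-\epsilon))} & \text{if } b>2a-1>0,\\[9pt]
\mu & \text{if } a<1/2.
\end{cases} \]
The capacity drops from $1$ to $0$ across the line $b=2a-1$. In the second case,
$T_\epsilon$ is larger than $H$ by a power of $N$, and smaller than $H+\mu$ by a
power of $N$. There is also no sharp threshold in that case: with $xN^{2-3a+b}$
tests, the best success probability tends to $e^{-1/(2x)}$.

Next we compare the two sides of \eqref{eq:window}.

\begin{proposition}\label{prop:ratio}
For every $\lambda\in(0,\infty)$,
\[ \tau_+(\lambda)\le1.12\,(1+\lambda e^{-1/\lambda})\le1.12\,\tau_-(\lambda). \]
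\end{proposition}
\begin{IEEEproof}
Since $h(0.77)>0.77$, Lemma \ref{lem:code} gives $g(1)<1/0.77<1.3$. By convexity
and the Lipschitz property,
\[ g(x)\le\max(1,x)+0.6\bigl((x-\tfrac12)^+-(x-1)^+\bigr). \]
Taking expectations and writing $s=1/(2\lambda)$, we obtain
\[ \frac{\tau_+(\lambda)}{1+\lambda e^{-1/\lambda}}
\le1+0.6\,\frac{e^s-1}{1+2se^{2s}}. \]
The last fraction is at most $1/5$. Indeed, comparing power series gives
$1+2se^{2s}-5(e^s-1)\ge1-3s+\frac32s^2+3s^3$. This is positive for $s\ge0$,
because $\frac32s^2\ge\frac32s-\frac38$ and $3s^3\ge\frac32s-1/\sqrt6$.
\end{IEEEproof}

For example, if $\lambda=1$ and $\gamma>0$, then $0.65<C<0.74$. Finding each run
and then testing its items separately costs about $H+\mu$ tests, which is rate
$1/2$.

\section{Discussion}

For sparse stationary chains, capacity $1$ survives in exactly two situations.
Either the mean run length is $o(\log(1/\alpha))$, or short gaps are so unlikely
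that $o(H)$ probes exclude them. Theorem \ref{thm:grid} shows that, under its
assumptions, hidden gaps are also the only possible cause of zero capacity for
non-identical chains.

We have not found the exact capacity in the middle case of Corollary
\ref{cor:main}. The bounds $\tau_-$ and $\tau_+$ differ only in the order of a
supremum and an expectation. The converse uses a single bias $q$ for all tests,
whereas Algorithm \ref{alg:cell} chooses a bias for each run. The remaining
question is how much can be gained from tests shared between long and short runs.
Similarly, when $K_\epsilon$ and $H$ are comparable, Theorem \ref{thm:eps}
determines $T_\epsilon$ only within a factor of $2+o(1)$.

The proof of Lemma \ref{lem:mark} uses the line only to calculate the probability
of a family of configurations. It would be interesting to apply it to Markov
random fields in the plane, where gaps become holes in a cluster.

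\end{document}
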